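# A short proof of the sample complexity bound for categorical Markov random fields via discrete diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical data with local dependence are commonly modeled by Markov random fields, and discrete diffusions offer a way to sample from such models given only observations. Kumar and Deb (2026) proved that for a field of order $d$ on $[S]^D$, a weight-sharing ReLU score network followed by $\tau$-leaping attains Kullback–Leibler error $\widetilde O(S^d/n)$ from $n$ samples. We give a short, self-contained proof of their theorem. Two observations replace most of the original argument. The noised law is a bilinear form whose matrix is the target itself, so a single layer of the network can hold all the dependence on the target. A $\tau$-leaping step is a tilted step of the forward process, so Jensen's inequality bounds its cross-entropy cost by the training loss. The proof uses no partial marginals, no variable elimination and no reverse-time process. It also gives a smaller network and a smaller error bound.

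## 1. Introduction

Diffusion models for categorical data were first formulated in discrete time (see Austin et al., 2021). Campbell et al. (2022) recast them as continuous-time Markov chains simulated by $\tau$-leaping, and Lou, Meng and Ermon (2024) introduced the score entropy loss for training them. Their statistical theory asks how close the generated law is to an unknown law $q^\star$ on $[S]^D$ after training on $n$ independent samples. Without structure on $q^\star$, the error scales as $S^D/n$ (Cho and Wu, 2026).

Kumar and Deb (2026, Theorem 4) showed that the rate improves to $S^d/n$ when $q^\star$ is a product of potentials on $d$ coordinates each and has bounded neighboring ratios. Since noising destroys this factorization, their proof expands the noised law $q_t$ into $2^D$ partial marginals of $q^\star$. It evaluates the marginals by variable elimination and tracks the error of a network that imitates the elimination. A separate argument compares $\tau$-leaping with the exact reverse chain, using a martingale property of the score and the monotonicity of the entropy production.

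Both parts can be replaced by direct computations. If we divide the coordinates into two halves, the definition of $q_t$ reads
$$
q_t(x)=\sum_{u,w}U(u)\,q^\star(u,w)\,V(w),
\tag{1.1}
$$
where $U$ and $V$ are known products of one-coordinate transition probabilities. Next, if one $\tau$-leaping step of length $h$ turns a law $p$ into $p'$, then
$$
-\log p'(x)\le \mathbb E\Big[-\log p(Y)+\int_{\text{step}}G_t(Y)\,dt\Big].
\tag{1.2}
$$
Here $Y$ is $x$ noised for time $h$, and $G_t$ is the centered integrand of the training loss. Identity (1.1) describes a network, and inequality (1.2) telescopes over the sampling grid.

### 1.1. Contributions

1. *A score network from a bilinear form.* We evaluate (1.1), the function $e^{-t}$ and a quotient with one circuit of multiplication gates, and we convert the circuit to a ReLU network in one step (Theorem 1). This replaces the pinning decomposition, the ten lemmas of Appendix G of Kumar and Deb (2026), and the exponential and reciprocal networks imported there.

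2. *A sampling bound from the forward process alone.* Summing (1.2) bounds the sampling error by the integrated score risk on every grid (Proposition 2). One of the two original discretization terms does not arise.

3. *The full end-to-end theorem.* A standard oracle inequality joins these results (Theorem 3). The assumptions, the notion of weight sharing, the losses and the sampler are unchanged. The bound holds for every network class meeting the size and accuracy requirements of Kumar and Deb, so it covers their class as well as ours. The factor $R^4$ in their bound, where $R$ bounds the neighboring ratios, becomes $R$.

As in the original result, the width of the network is exponential in $D$. The guarantee concerns sample size and not computation.

### 1.2. Literature review

The closest work is Kumar and Deb (2026), which contains the only earlier proof of the theorem that we know. We keep their division into approximation, estimation and sampling. We also take from them the use of products of clipped table entries as weights (their Lemma G.5), the propagation of the ratio bound under noising, and the use of the oscillation of $G_t$ to change the time in an expectation (their Lemma D.4). Everything we use from that paper is proved here. Rates under sparsity, a different structural assumption, are obtained by Yoon and Chakraborty (2026) and Blunda et al. (2026).

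The martingale approach to $\tau$-leaping appears in Dmitriev, Huang and Wei (2026). Our approach instead follows the variational bounds of Huang, Lim and Courville (2021) and Benton et al. (2024), where the implicit score matching loss controls the likelihood of a continuous-time model. Identities linking such losses to entropy are developed by Jeon et al. (2025) and Casado Noguerales et al. (2026). Inequality (1.2) applies this idea directly to the Poisson counts of the discretized sampler.

For continuous factorizable densities, Kwon et al. (2025) use weight-sharing networks that evaluate the noising integral. Storing a table in a layer of square-root width is familiar from memorization results (Yun, Sra and Jadbabaie, 2019). We multiply as in Yarotsky (2017) and divide by the iteration of Goldschmidt (1964); see Telgarsky (2017) for division in ReLU networks. The estimation step uses the usual covering bound (Schmidt-Hieber, 2020) and a Hellinger comparison of the kind used for likelihoods (Wong and Shen, 1995).

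### 1.3. Organization

Sections 2 and 3 recall the model and the method, and Section 4 states the results. The appendices give the remaining proofs.

### 1.4. Notation

States $x=(x^1,\dots,x^D)\in\mathcal X=[S]^D$ are added coordinatewise modulo $S$, where $S\ge2$. The set of single-coordinate moves is $\mathcal A=\{ce_i:i\in[D],\,c\in[S-1]\}$. It satisfies $\mathcal A=-\mathcal A$ and $|\mathcal A|\le DS$, and sums over $a$ range over $\mathcal A$. We write $H$ for entropy, $\rho(u)=\max(u,0)$, and $\mathsf P(u)=\rho(u)-\rho(u-1)$ for the projection onto $[0,1]$. Constants $C$ are absolute, and constants $C_d$ depend only on $d$.

## 2. Problem formulation

### 2.1. The forward process and the score

Let $X_0\sim q^\star$, and let $(N_a)_{a\in\mathcal A}$ be independent Poisson processes of rate $1/S$, independent of $X_0$. Uniform noising is the chain
$$
X_t=X_0+\sum_a a\,N_a(t),\qquad\text{with generator}\quad Qf(x)=\frac1S\sum_a\{f(x+a)-f(x)\}.
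$$
For $\theta\in[0,1]$ define
$$
\pi_\theta(b,b')=\theta\,\mathbf 1\{b=b'\}+\frac{1-\theta}{S},
\qquad
F_\theta(x)=\sum_{y\in\mathcal X}q^\star(y)\prod_{j=1}^D\pi_\theta(x^j,y^j).
\tag{2.1}
$$
The transition kernel of the chain is $q_{t|0}(x\mid y)=\prod_j\pi_{e^{-t}}(x^j,y^j)$, so $X_t$ has law $q_t=F_{e^{-t}}$.

Fix $T>0$. A *score* is a positive measurable function $s_t(x+a,x)$ of $(t,x,a)\in(0,T]\times\mathcal X\times\mathcal A$, and $\|\cdot\|_\infty$ is the supremum norm on this domain. A score is *$R$-bounded* if its values lie in $[R^{-1},R]$. The true score is $s_t^\star(x+a,x)=q_t(x+a)/q_t(x)$.

### 2.2. Neural score model

**Definition 1** (Weight-sharing class). Fix a fully connected ReLU architecture with input $(x,t)$, one output for each $a\in\mathcal A$, $L$ hidden layers and width at most $W$. Let $B\ge1$. A *sharing map* $\omega$ sends each $v\in[-B,B]^{S_{\rm ws}}$ to a vector of weights and biases bounded by $B$, and it is $L_\omega$-Lipschitz in the supremum norms. The class $\Theta^{\rm ws}_R$ consists of the networks with parameters $\omega(v)$ that are $R$-bounded scores.

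## 3. Method

### 3.1. Score estimation

With $K(r)=r-1-\log r$, the score entropy risk is
$$
\mathcal L(s)=\int_0^T\mathcal L_t(s)\,dt,\qquad
\mathcal L_t(s)=\frac1S\sum_a\mathbb E\big[s_t^\star K(s_t/s_t^\star)\big],
$$
where both scores are evaluated at $(X_t+a,X_t)$. The denoising and implicit losses of Lou, Meng and Ermon (2024) are
$$
\begin{aligned}
J^{\rm DSE}_t(s;y)&=\frac1S\sum_a\mathbb E\Big[s_t(X_t+a,X_t)-\frac{q_{t|0}(X_t+a\mid y)}{q_{t|0}(X_t\mid y)}\log s_t(X_t+a,X_t)\,\Big|\,X_0=y\Big],\\
J^{\rm ISE}_t(s;y)&=\frac1S\sum_a\mathbb E\big[s_t(X_t+a,X_t)-\log s_t(X_t,X_t-a)\,\big|\,X_0=y\big].
\end{aligned}
$$
We observe $x_0^{(1)},\dots,x_0^{(n)}\sim q^\star$ and draw $\xi_1,\dots,\xi_n\sim\mathrm{Unif}(0,T]$, all independently. With $J$ equal to either loss, the estimator is
$$
\widehat s\in\operatorname*{arg\,min}_{s\in\Theta_R^{\rm ws}}\ \frac Tn\sum_{k=1}^nJ_{\xi_k}(s;x_0^{(k)}).
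\tag{3.1}
$$

### 3.2. $\tau$-leaping sampling

Take a score $s$ and a grid $0=t_0<\dots<t_N=T$ with largest step $\Delta$. The sampler starts from a uniform $Z_0\in\mathcal X$. Given $Z_k$, it draws independent counts $P_{k,a}$ and updates the state by
$$
P_{k,a}\sim\mathrm{Poisson}\Big(\frac1S\int_{T-t_{k+1}}^{T-t_k}s_t(Z_k+a,Z_k)\,dt\Big),
\qquad Z_{k+1}=Z_k+\sum_a a\,P_{k,a}.
$$
We write $p_T$ for the law of $Z_N$, with the score and the grid held fixed.

## 4. Theoretical results

The following conditions on the target are in force throughout.

**Assumption 1** (Markov random field of order $d$). For some $1\le d\le D$, we have $q^\star(x)=\prod_{\mathsf m}\psi_{\mathsf m}(x_{\mathsf m})$. The product runs over the $d$-element subsets $\mathsf m$ of $[D]$, and $\psi_{\mathsf m}:[S]^d\to[0,1]$.

**Assumption 2** (Bounded flip ratio). The law $q^\star$ is positive, and for some $R\ge1$ we have $q^\star(x+a)\le Rq^\star(x)$ for all $x\in\mathcal X$ and $a\in\mathcal A$.

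### 4.1. Score approximation

We need (1.1) at $x$ and at all its neighbors, so we treat the moving coordinate separately. For each $i$, split $[D]\setminus\{i\}$ into sets $I_i$ and $I_i'$ of size at most $\lfloor D/2\rfloor$. For $u\in[S]^{I_i}$ and $w\in[S]^{I'_i}$, put
$$
U_i(u)=\prod_{j\in I_i}\pi_\theta(x^j,u^j),\qquad V_i(w)=\prod_{j\in I_i'}\pi_\theta(x^j,w^j).
$$
Both are probability vectors; an empty index set gives the single entry $1$. Write $(b,u,w)$ for the state equal to $b$ at $i$, to $u$ on $I_i$ and to $w$ on $I'_i$.

**Proposition 1** (Bilinear form). For $i\in[D]$ and $c\in\{0,\dots,S-1\}$,
$$
F_\theta(x+ce_i)=\sum_{b\in[S]}\pi_\theta(x^i,b-c)\sum_wV_i(w)\sum_uq^\star(b,u,w)\,U_i(u).
\tag{4.1}
$$

*Proof.* Substitute $y=(b,u,w)$ in (2.1), and use $\pi_\theta(x^i+c,b)=\pi_\theta(x^i,b-c)$. ∎

**Theorem 1** (Score approximation). Let $0<\varepsilon\le1$, $\ell=\log(eD(SR)^{3D}/\varepsilon)$ and $\nu=\max\{1,\lfloor D/2\rfloor\}$. There is a class $\Theta_R^{\rm ws}$, not depending on $q^\star$, with
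$$
S_{\rm ws}=\binom DdS^d,\qquad L\le C\ell^2,\qquad W\le CDS^{1+\nu},\qquad B=S+R+1,\qquad L_\omega\le\binom Dd,
$$
that contains a score $s$ with $\|s-s^\star\|_\infty\le\varepsilon$.

### 4.2. Proof technique

The innermost sum in (4.1) is a linear layer whose weights are the values of $q^\star$. By Assumption 1 each weight is a product of $\binom Dd$ table entries, and this defines the sharing map. All other weights are fixed. They obtain $\theta\approx e^{-t}$ by repeated squaring, form the products in (4.1), and divide by means of
$$
\frac1{1-\beta}=(1+\beta)(1+\beta^2)(1+\beta^4)\cdots,\qquad 0\le\beta<1.
$$
Hence multiplication on $[0,1]^2$ is the only operation that the ReLU network has to approximate.

### 4.3. Score estimation

Let $\mathcal N(\delta)$ be the least size of a $\delta$-net of $\Theta_R^{\rm ws}$ in $\|\cdot\|_\infty$ whose points belong to the class.

**Theorem 2** (Oracle inequality). For any nonempty class $\Theta^{\rm ws}_R$ and any $\zeta\ge1$, with probability at least $1-e^{-\zeta}$,
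$$
\mathcal L(\widehat s)\le2\inf_{s\in\Theta_R^{\rm ws}}\mathcal L(s)+\frac{159\,TDR}{n}\big\{\log(2\mathcal N(1/n))+\zeta\big\}.
$$

### 4.4. Sampling guarantees

**Proposition 2** (Sampling error). For every $R$-bounded score $s$ and every grid,
$$
\mathrm{KL}(q^\star\|p_T)\le\mathcal L(s)+e^{-T}D\log S+TD^2R\,\Delta.
$$

Let $n\ge2$ and $\ell_n=\log(eD(SR)^{3D}(1\vee T)n)$. Call a class $\Theta_R^{\rm ws}$ *admissible* if it contains a score with $\mathcal L(s)\le(1\wedge T)/n$ and satisfies
$$
\begin{gathered}
S_{\rm ws}\le C_d\{D^dS^d+D^{3d+2}\ell_n+\ell_n^4\},\qquad L\le C_dD^{2d+1}\ell_n^2,\qquad B\le e^{C_dD^d\ell_n^2},\\
W\le C_dD^{2d+2}S\{S^d+(S+1)^{D-d-1}+\ell_n^3\},\qquad L_\omega\le D^d .
\end{gathered}
\tag{4.2}
$$
These are the properties of the search class of Kumar and Deb (2026, Theorem 2 with $\varepsilon=1/n$), with one correction. The term $S^d$ in the width appears in their Lemma G.10 but is missing from their theorem statement. It is redundant when $D\ge2d+1$, and Remark E.1 shows that it cannot be omitted in general.

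**Theorem 3** (End-to-end sampling rate). Let $n\ge2$ and $T>0$.

(a) There is one class that is admissible for every $q^\star$ satisfying Assumptions 1 and 2.

(b) Let $\widehat s$ be the DSE or ISE estimator over any admissible class, and run the sampler with $\widehat s$. For every $\zeta\ge1$, with probability at least $1-e^{-\zeta}$, all grids simultaneously satisfy
$$
\begin{aligned}
\mathrm{KL}(q^\star\|p_T)\le{}&C_d\frac{TDR}{n}\Big[D^{3d+1}\ell_n^4\big\{D^dS^d+D^{3d+2}\ell_n+\ell_n^4\big\}+\zeta\Big]\\
&+e^{-T}D\log S+TD^2R\,\Delta .
\end{aligned}
\tag{4.3}
$$
For the class constructed in (a), the square bracket can be replaced by $\binom DdS^d\ell_n^3+\zeta$.

(c) If $d,D,R$ are fixed, $T=\log(nD\log S)$ and $\Delta\le1/n$, then on the same event $\mathrm{KL}(q^\star\|p_T)=\widetilde O((S^d+\zeta)/n)$, where $\widetilde O$ hides logarithmic factors in $n$ and $S$.

The bound of Kumar and Deb (2026, Theorem 4) is (4.3) with $R^4$ in place of $R$ in the first term, and with last term $\Delta(\frac32TD^2R+D\log R)$. It therefore follows from Theorem 3.

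## Appendix A. Preliminary lemmas

**Lemma A.1** (Score and mass bounds). Let $\mu=(SR)^{-D}$. For all $\theta\in[0,1]$, $x$ and $a$, we have $F_\theta(x+a)\le RF_\theta(x)$ and $F_\theta(x)\ge\mu$. In particular, $s^\star$ is $R$-bounded.

*Proof.* Some state has $q^\star$-mass at least $S^{-D}$, and every state is within $D$ moves of it. Hence $q^\star$ satisfies both inequalities. So does $F_\theta$, which is a convex combination of translates of $q^\star$. ∎

For a score $s$, define
$$
G_t^s(x)=\frac1S\sum_a\big\{s_t(x+a,x)-1-\log s_t(x,x-a)\big\},
$$
and write $G^\star=G^{s^\star}$.

**Lemma A.2** (The loss). Let $s$ and $s'$ be $R$-bounded scores.

1. Both $J_t^{\rm DSE}(s;y)$ and $J_t^{\rm ISE}(s;y)$ equal $\mathbb E[G_t^s(X_t)\mid X_0=y]+|\mathcal A|/S$.
2. $\mathcal L_t(s)=\mathbb E[G^s_t(X_t)-G^\star_t(X_t)]=\mathbb E\,G_t^s(X_t)+\frac{d}{dt}H(q_t)$.
3. For all $x$ and $x'$, $|G_t^s(x)-G_t^{s'}(x')|\le2DR$ and $|G_t^s(x)-G_t^{s'}(x)|\le2DR\|s-s'\|_\infty$.

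*Proof.* If $X$ has a positive law $p$, a change of the summation variable gives
$$
\mathbb E\Big[\frac{p(X+a)}{p(X)}f(X+a,X)\Big]=\mathbb E f(X,X-a).
\tag{A.1}
$$
Taking $p=q_{t|0}(\cdot\mid y)$ proves (1). Since $s^\star K(s/s^\star)=s-s^\star-s^\star\log(s/s^\star)$, taking $p=q_t$ proves the first equality in (2). It also gives $\mathbb E\,s_t^\star(X_t+a,X_t)=1$, so the forward equation yields
$$
\mathbb E\,G_t^\star(X_t)=\mathbb E\,(Q\log q_t)(X_t)=\sum_x\dot q_t(x)\log q_t(x)=-\frac d{dt}H(q_t).
$$
For (3), each summand of $G$ ranges over an interval of length at most $R+2\log R\le2R$. It is also $(1+R)$-Lipschitz in the score, and $|\mathcal A|/S\le D$. ∎

## Appendix B. Proofs for sampling

### B.1. Proof of Proposition 2

Write $G=G^s$.

*One step.* Consider a step that uses the score on $(u,u+h]$, and suppose it turns a positive law $p$ into $p'$. From the state $y$, its counts have means $\frac hSr_a(y)$, where
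$$
r_a(y)=\frac1h\int_u^{u+h}s_t(y+a,y)\,dt.
$$
Fix $x$. Let the $N_a$ be independent $\mathrm{Poisson}(h/S)$ variables, and set $Y=x-\sum_aaN_a$. Since $\mathcal A=-\mathcal A$, the law of $Y$ is $q_{h|0}(\cdot\mid x)$.

The step ends at $x$ with counts $(n_a)$ exactly when it starts at $x-\sum_a an_a$. Moreover, the $\mathrm{Poisson}(\lambda r)$ mass at $j$ is $r^je^{-\lambda(r-1)}$ times the $\mathrm{Poisson}(\lambda)$ mass. Summing over the counts therefore gives
$$
p'(x)=\mathbb E\Big[p(Y)\prod_a r_a(Y)^{N_a}\,e^{-\frac hS(r_a(Y)-1)}\Big]>0.
\tag{B.1}
$$
The Poisson identity $\mathbb E[N_af(N_a)]=\frac hS\mathbb Ef(N_a+1)$ (Chen, 1975) and the concavity of the logarithm give
$$
\mathbb E[N_a\log r_a(Y)]=\frac hS\,\mathbb E\log r_a(Y-a)\ge\frac1S\int_u^{u+h}\mathbb E\log s_t(Y,Y-a)\,dt .
$$
Applying Jensen's inequality to (B.1) and inserting this bound, we obtain
$$
-\log p'(x)\le\mathbb E[-\log p(Y)]+\int_u^{u+h}\mathbb E\,G_t(Y)\,dt.
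\tag{B.2}
$$

*Telescoping.* Average (B.2) over $x\sim q_u$, so that $Y\sim q_{u+h}$, and sum over the steps. The cross-entropies telescope, and the uniform initial law contributes $D\log S$. With $\bar t$ denoting the right endpoint of the interval $(u,u+h]$ that contains $t$, this gives
$$
H(q^\star)+\mathrm{KL}(q^\star\|p_T)=\mathbb E[-\log p_T(X_0)]\le D\log S+\int_0^T\mathbb E\,G_t(X_{\bar t})\,dt .
$$
By Lemma A.2(2), $\int_0^T\mathbb E\,G_t(X_t)\,dt=\mathcal L(s)+H(q^\star)-H(q_T)$. Therefore
$$
\mathrm{KL}(q^\star\|p_T)\le\mathcal L(s)+\{D\log S-H(q_T)\}+\int_0^T\mathbb E\big[G_t(X_{\bar t})-G_t(X_t)\big]\,dt .
$$

*The two remainders.* Two uses of the concavity of entropy give
$$
H(q_T)\ge H(X_T\mid X_0)=D\,H\big(\pi_{e^{-T}}(1,\cdot)\big)\ge(1-e^{-T})D\log S .
$$
The chain jumps at rate at most $D$, so $\Pr(X_{\bar t}\ne X_t)\le D(\bar t-t)$. By Lemma A.2(3), the last integral is at most $2D^2R\int_0^T(\bar t-t)\,dt\le TD^2R\Delta$. ∎

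### B.2. Proof of Theorem 3

For (a), apply Theorem 1 with $\varepsilon=1/(2DRn(1\vee T))$, so that $\ell\le2\ell_n$. By Lemma A.2, the approximating score has $\mathcal L(s)\le2TDR\varepsilon=(1\wedge T)/n$. The width satisfies (4.2) because $\nu\le d$ if $D\le2d$, and $\nu\le D-d-1$ otherwise. The other bounds in (4.2) are immediate.

For (b), inserting (4.2) in Lemma C.1 below gives
$$
\log(2\mathcal N(1/n))\le C_d\{D^dS^d+D^{3d+2}\ell_n+\ell_n^4\}\cdot D^{2d+1}\ell_n^2\cdot D^d\ell_n^2 .
$$
For the class in (a), the same lemma gives $C\binom DdS^d\ell_n^3$. Since $(1\wedge T)/n\le TDR\zeta/n$, Theorem 2 bounds $\mathcal L(\widehat s)$ by the first term of (4.3). The event on which this holds does not involve the grid, so Proposition 2 proves (b) for all grids at once.

In (c), we have $e^{-T}D\log S=1/n$, and both $T$ and $\ell_n$ are $O(\log(nS))$. ∎

## Appendix C. Proofs for score estimation

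### C.1. Proof of Theorem 2

Let $M=TDR$, and define
$$
f_s(y,t)=T\,\mathbb E[G_t^s(X_t)-G_t^\star(X_t)\mid X_0=y].
$$
Write $P_n$ for the average over the pairs $(x_0^{(k)},\xi_k)$, and $P$ for its expectation. By Lemma A.2, $\widehat s$ minimizes $P_nf_s$, and
$$
Pf_s=\mathcal L(s),\qquad|f_s|\le2M,\qquad|f_s-f_{s'}|\le2M\|s-s'\|_\infty .
$$

*Second moment.* Evaluate the scores at $(X_t+a,X_t)$, and put $w=\sqrt{s_t/s_t^\star}\ge1/R$. The Cauchy–Schwarz inequality and (A.1) give
$$
\mathbb E\big(G_t^s(X_t)-G_t^\star(X_t)\big)^2\le\frac{2D}S\sum_a\mathbb E\Big[s_t^\star\big\{s_t^\star(w^2-1)^2+4\log^2w\big\}\Big].
$$
Each term in braces is at most $4R(w-1)^2$. For the first, use $s_t^\star(w+1)^2=(\sqrt{s_t}+\sqrt{s_t^\star})^2\le4R$. For the second, use $|\log w|\le|w-1|/\sqrt w$. Also $(w-1)^2\le K(w^2)$, because $\log w\le w-1$. The right side is thus at most $16DR\,\mathcal L_t(s)$, and the conditional Jensen inequality gives $Pf_s^2\le16M\mathcal L(s)$.

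*Concentration.* Take $\lambda=1/(48M)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
Pe^{\pm\lambda(f_s-\mathcal L(s))}\le e^{\lambda^2Pf_s^2}\le e^{\lambda\mathcal L(s)/3}.
$$
Let $z=\log(2\mathcal N(1/n))+\zeta\ge1$. By Markov's inequality and a union bound, with probability at least $1-e^{-\zeta}$ every point of a minimal $1/n$-net satisfies $|P_nf_s-\mathcal L(s)|\le\mathcal L(s)/3+48Mz/n$. Moving to the nearest net point changes $P_nf_s$ and $\mathcal L(s)$ by at most $2M/n$ each. On this event, therefore,
$$
|P_nf_s-\mathcal L(s)|\le\mathcal L(s)/3+\eta\quad\text{for all }s\in\Theta_R^{\rm ws},\qquad\text{where }\eta=53Mz/n .
$$
For every $s$ in the class it follows that
$$
\tfrac23\mathcal L(\widehat s)\le P_nf_{\widehat s}+\eta\le P_nf_s+\eta\le\tfrac43\mathcal L(s)+2\eta .
$$
Multiplying by $3/2$ proves the theorem. ∎

### C.2. Covering numbers

**Lemma C.1.** For $0<\delta\le1$,
$$
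\log(2\mathcal N(\delta))\le C\,S_{\rm ws}L\log\big(2(S\vee T)BW(L_\omega\vee1)/\delta\big).
$$

*Proof.* Put $A=S\vee T$ and $\Gamma=B(W+1)$. By induction, the values in layer $j$ are bounded by $A\Gamma^j$. If every weight and bias changes by at most $\eta$, the largest change $\delta_j$ in layer $j$ satisfies $\delta_j\le\Gamma\delta_{j-1}+\eta A\Gamma^j$, with $\delta_0=0$. Hence $\delta_j\le j\eta A\Gamma^j$, and the score is Lipschitz in $v$ with constant $\Gamma'=(L_\omega\vee1)(L+1)A\Gamma^{L+1}$.

Divide $[-B,B]^{S_{\rm ws}}$ into $\lceil2B\Gamma'/\delta\rceil^{S_{\rm ws}}$ equal cubes. From each cube that yields an $R$-bounded score, choose one such score. These scores form a $\delta$-net. ∎

## Appendix D. Auxiliary neural-network results

A *circuit* is a sequence of layers, of which layer $0$ is the input. Each later layer is a list of *gates* $\mathsf P(f)\,\mathsf P(g)$, where $f$ and $g$ are affine functions of the preceding layer. Let $\kappa_j\ge1$ bound the $\ell^1$ norm of the linear part of every such function in layer $j$.

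**Lemma D.1** (From circuits to networks). Consider a circuit with $L_0$ layers of at most $W_0$ gates each, and let $m\ge1$. There is a ReLU network with $L_0(m+3)$ hidden layers of width at most $6W_0$ whose last hidden layer approximates the last layer of the circuit within $4^{-m}\prod_j(3\kappa_j)$, for every input. Each network parameter is a coefficient of one of the affine functions $f,f-1,g,g-1$, or a number in $[-4,4]$ that does not depend on those coefficients.

*Proof.* We recall the multiplier of Yarotsky (2017). On $[0,1]$, let $\Lambda(u)=2\rho(u)-4\rho(u-\frac12)$ be the tent map, and let $\Lambda^j$ be its $j$th iterate. The function $\phi(u)=u-u^2$ satisfies $\phi=\frac14(\Lambda+\phi\circ\Lambda)$. Iterating this identity shows that
$$
\sigma_m(u):=u-\sum_{j=1}^m4^{-j}\Lambda^j(u)=u^2+4^{-m}\phi(\Lambda^m(u))\in[u^2,u^2+4^{-m}].
$$
The function $\sigma_m$ is computed by $m$ hidden layers, the $j$th of which holds $\rho(\Lambda^{j-1})$, $\rho(\Lambda^{j-1}-\frac12)$ and $\rho(\sigma_{j-1})$.

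To imitate a gate, use one layer for $\rho(f),\rho(f-1),\rho(g),\rho(g-1)$. The numbers $y=\mathsf P(f)$ and $z=\mathsf P(g)$ are linear in this layer. Use a second layer for $\rho(\frac{y+z}2)$ and $\rho(\pm\frac{y-z}2)$, then $m$ layers for two copies of $\sigma_m$, and a last layer for
$$
\rho\Big(\sigma_m\big(\tfrac{y+z}2\big)-\sigma_m\big(\tfrac{|y-z|}2\big)\Big).
$$
This value is within $4^{-m}$ of $yz$.

Replace every gate in this way. Since $\mathsf P$ is $1$-Lipschitz with values in $[0,1]$, the largest error after $j$ circuit layers satisfies $\delta_j\le2\kappa_j\delta_{j-1}+4^{-m}$, with $\delta_0=0$. The error bound follows by induction. ∎

## Appendix E. Proof of Theorem 1: Score approximation

Let $\mu=(SR)^{-D}$ and $k=\lceil\log_2(6DR/(\mu\varepsilon))\rceil\le C\ell$. We first build a circuit. A number $z\in[0,1]$ that is needed later is carried forward by the gate $\mathsf P(z)\mathsf P(1)$.

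*Stage 1: the kernel.* The first layer has the gates
$$
\mathsf P(x^j-b+1)\,\mathsf P(b+1-x^j)=\mathbf 1\{x^j=b\},\qquad j\in[D],\ b\in[S],
$$
and the gate $\mathsf P(1-2^{-k}t)\mathsf P(1)$. Squaring the latter $k$ times gives $\theta=\rho(1-2^{-k}t)^{2^k}$. One more layer holds $\theta$ and the products $\theta\,\mathbf 1\{x^j=b\}$. Every $\pi_\theta(x^j,b)$ is affine in this layer.

*Stage 2: the bilinear form.* At most $D$ layers form all the $U_i(u)$ and $V_i(w)$, one factor at a time. The next two layers have the gates
$$
E_{i,b,w}=V_i(w)\cdot\sum_uq^\star(b,u,w)U_i(u),
\qquad
E'_{i,c,b}=\pi_\theta(x^i,b-c)\cdot\sum_wE_{i,b,w}.
\tag{E.1}
$$
All factors lie in $[0,1]$, because $U_i$ and $V_i$ are probability vectors. By (4.1), $F_\theta(x+ce_i)=\sum_bE'_{i,c,b}$, including for $c=0$.

*Stage 3: the quotient.* For each $a$, start from $y_0=F_\theta(x+a)/R$ and $\beta_0=1-F_\theta(x)$, and iterate
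$$
y_{j+1}=y_j\cdot1+y_j\cdot\beta_j,\qquad\beta_{j+1}=\beta_j\cdot\beta_j,\qquad 0\le j<k .
$$
By induction,
$$
y_j=\frac{F_\theta(x+a)}{RF_\theta(x)}\big(1-\beta_0^{2^j}\big),
$$
which lies in $[0,1]$ by Lemma A.1. Each iteration is therefore one layer with three gates for each $a$. The output is $Ry_k$.

*Error of the circuit.* For $t\le2^k$, the inequalities $1+u\le e^u$ and $(1-u)^{2^k}\ge1-2^ku$ give
$$
1\ge e^t\theta\ge(1-4^{-k}t^2)^{2^k}\ge1-2^{-k}t^2 .
$$
Hence $|\theta-e^{-t}|\le2^{-k}t^2e^{-t}\le2^{-k}$. For $t>2^k$ we have $\theta=0$ and $e^{-t}\le2^{-k}$, so the same bound holds.

Each factor $\pi_\theta$ in (2.1) lies in $[0,1]$ and is $1$-Lipschitz in $\theta$. Thus $|F_\theta-q_t|\le D2^{-k}$ at every state. Together with Lemma A.1, this yields
$$
|Ry_k-s_t^\star(x+a,x)|\le R(1-\mu)^{2^k}+\frac{(1+R)D2^{-k}}{\mu}\le\frac{3DR\,2^{-k}}\mu\le\frac\varepsilon2 .
$$

*The network.* The circuit has $L_0\le2k+D+4\le C\ell$ layers, each with at most $CDS^{1+\nu}$ gates. We may take $\kappa_j=2$, except in the three layers that read the sums over $u$, $w$ and $b$, where we take $\kappa_j=S^D$. Since $y_k$ is a sum of two gates, Lemma D.1 approximates $Ry_k$ within $2R\,4^{-m}6^{L_0}S^{3D}$. This is at most $\varepsilon/2$ for some $m\le C\ell$.

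A final hidden layer applies
$$
z\mapsto R^{-1}+\rho(z-R^{-1})-\rho(z-R),
$$
the projection onto $[R^{-1},R]$. It cannot increase the error, because $s^\star$ is $R$-bounded. The resulting network has error at most $\varepsilon$, depth at most $C\ell^2$, width at most $CDS^{1+\nu}$, and parameters bounded by $B=S+R+1$.

*Sharing map.* The only parameters that depend on the target are the weights $q^\star(y)$, $y=(b,u,w)$, in (E.1). Index $v\in[-B,B]^{\binom DdS^d}$ by the entries of the potential tables. Let $\omega(v)$ replace each weight $q^\star(y)$ by
$$
\prod_{\mathsf m}\mathsf P\big(v_{\mathsf m,y_{\mathsf m}}\big)
$$
and keep all other parameters fixed. This is a product of $\binom Dd$ factors that are $1$-Lipschitz and lie in $[0,1]$, so $L_\omega\le\binom Dd$. The map $\omega$ does not depend on $q^\star$, and the final layer makes every resulting score $R$-bounded. By Assumption 1, the choice $v_{\mathsf m,\cdot}=\psi_{\mathsf m}$ recovers the network constructed above. ∎

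**Remark E.1** (The term $S^d$ in the width). This remark is not used in any proof. It shows that admissible classes need not exist if $S^d$ is deleted from the width bound in (4.2).

Take $D=d=3$, $R=2$ and $S$ large. Every law proportional to a $\{1,2\}$-valued function with $\lfloor S^3/2\rfloor$ twos satisfies both assumptions. By the Gilbert–Varshamov bound, at least $e^{cS^3}$ of these laws are pairwise $c$ apart in total variation, for an absolute constant $c>0$.

Fix $n>8/c^2$ and let $T=\log(3n\log S)$. If a score has risk at most $2/n$ for one of these laws, Proposition 2 on a fine grid gives a divergence of at most $4/n$. By Pinsker's inequality, the same score cannot do so for two of the laws. The risk is $12T$-Lipschitz by Lemma A.2, so scores with risk at most $1/n$ for different laws are more than $1/(12Tn)$ apart.

Without the term $S^d$, the networks allowed by (4.2) have $S^2(\log S)^{O(1)}$ weights in total. Lemma C.1, applied at each depth with $\omega$ the identity, allows only $\exp(S^2(\log S)^{O(1)})$ scores with this separation. For large $S$ this is fewer than $e^{cS^3}$.
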